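# The Average Repetition Probability of Beam Search Is a Chaitin Omega Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Text generators that search for likely text tend to repeat themselves. Fu, Lam, So and Shi (2021) began a quantitative theory of this problem on Markov generation models, for decoders that commit to one word at a time. We study the corresponding question for beam search. Draw a transition matrix on $n$ words uniformly at random, decode it with beam width $k$, and let $R_k$ be the probability that the output ever contains a repetition. We first show that widths 1 and 2 always become trapped in a cycle, and that this fails with positive probability from width 3 on, once $n$ is large. We then prove that, for every $k\ge 9$ and every sufficiently large $n$, the number $R_k$ is the halting probability of a universal prefix-free Turing machine. It is therefore uncomputable and Martin-Löf random, although its definition involves only two integers and the uniform distribution. The waiting time for the first repetition has a tail heavier than every computable rate. Finally, we extend these results to general generation models, including $n$-gram posteriors given any corpus and wide randomly initialized Transformers. The proof rests on a self-calibrating scheme that lets beam search compute without error on almost every model in an open set.

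## 1 Introduction

Repetition is among the most persistent failures of text generation. It is especially severe under decoders that maximize likelihood, such as greedy decoding and beam search (Holtzman et al. 2020). Fu et al. (2021) proposed to explain it by computing how likely it is. They simplified the generator to a Markov chain, defined an average repetition probability by a trace formula, and bounded it by the variance and the inflow of the transition matrix.

Their analysis covers decoders that transform the next-word distribution and then sample from it. Beam search is not of this form, because it also remembers the score differences between its hypotheses. These differences can take infinitely many values, so even the pigeonhole argument that makes greedy decoding cycle is unavailable. This leaves two basic questions. Must beam search on a Markov model repeat? If not, how likely is it to repeat?

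We answer both for a uniformly random Markov model on a large vocabulary. Beam search is almost surely trapped in a cycle exactly when its width is at most 2. From width 5 on, it has a positive probability of writing an infinite text with no repetition at all. From width 9 on, its repetition probability is a Chaitin Omega number. No computable formula gives this probability, and no computable sequence of upper bounds converges to it. Such widths have been used in practice (Wu et al. 2016).

Undecidability of individual instances would not imply this result. Hard instances may require growing vocabularies, and they may form a set of probability zero. Here the vocabulary is fixed and every transition probability is random. We must show that a positive fraction of models carry out an unbounded computation correctly, read their own parameters to unlimited precision, and avoid accidental repetition while doing so.

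## 2 Theoretical Framework

We first define the repetition probability of beam search. We then state our results for Markov generation models, and finally extend them to longer contexts and neural parameterizations.

### 2.1 Definitions

**Definition 2.1 (Generation Model).** A generation model has a vocabulary $V$ of $n$ words, a context length $m\ge1$, and next-word probabilities $p(w\mid c)>0$ for $c\in V^m$. The initial context consists of $m$ copies of a fixed start word and is not part of the text. The *score* of a text is its log-probability. If $m=1$, the model is a *Markov generation model*.

We consider open-ended generation, with no stopping word, and exact arithmetic.

**Definition 2.2 (Beam Search).** Let $k\le n$. The beam $H_0$ contains the empty text. The beam $H_{N+1}$ contains the $k$ highest-scoring one-word extensions of members of $H_N$. The *output* $o_N$ is the best member of $H_N$. Ties are broken lexicographically.

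As in Fu et al. (2021), a text contains a **repetition subsequence** if, for some $P\ge1$, we have $w_{i+P}=w_i$ for $P+1$ consecutive indices $i$. Such a text contains a **square**, meaning two adjacent copies of a nonempty phrase.

The **state** of a beam lists, in lexicographic order of the hypotheses, their contexts and their scores minus the best score. Each state determines the next. The search is **trapped** if a state occurs twice. In that case the states are eventually periodic, and going back one period applies a fixed map to the $k$ positions of the beam. Every long output then consists of a bounded prefix, many copies of one phrase, and a bounded suffix.

**Definition 2.3 (Average Repetition Probability of Beam Search).** For a random model, let
$$R_k=\Pr(\text{some output contains a repetition subsequence}),$$
$$L_k=\Pr(\text{the search is trapped}).$$

Thus $L_k\le R_k$. Unlike the trace formula of Fu et al., these are exact probabilities. Since beam search is deterministic, the average is over the model. In the **uniform Markov model**, the rows of the transition matrix are independent and uniform on the simplex.

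**Definition 2.4 (Omega Number).** An Omega number is the halting probability $\sum_{\pi\text{ halts}}2^{-|\pi|}$ of a universal prefix-free Turing machine (Chaitin 1975).

A real is **left-c.e.** if it is the supremum of a computable sequence of rationals. It is **random**, in the sense of Martin-Löf, if it lies in only finitely many members of each computable sequence of rational intervals of finite total length. A real in $(0,1)$ is an Omega number if and only if it is left-c.e. and random (Calude et al. 2001; Kučera and Slaman 2001).

### 2.2 Average Repetition Probability of Markov Generation Models

**Theorem 1.** *If $k\le2$, beam search is trapped on every generation model, so $L_k=R_k=1$. If $k\ge3$ and $n$ is sufficiently large in terms of $k$, the uniform Markov model has $L_k<1$. If moreover $k\ge5$, it has $R_k<1$.*

See Appendix A.5 for the proof. Theorem 1 shows that a deterministic decoder on a finite Markov chain need not repeat. Our main result determines the nature of the resulting probabilities.

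**Theorem 2.** *For every $k\ge9$ there is an $n_0(k)$ such that, for the uniform Markov model on any $n\ge n_0(k)$ words, $R_k$ is an Omega number. The same holds for $L_k$ for every $k\ge7$.*

The proof is also in Appendix A.5. It applies unchanged if repetition is defined as $j$ adjacent copies of a phrase, for any fixed $j\ge2$. Two corollaries make the theorem more concrete. In both, $k\ge9$ and $n\ge n_0(k)$ are fixed.

**Corollary 2.1.** *The number $R_k$ is transcendental and Turing equivalent to the halting problem. No computable sequence of rational upper bounds converges to it.*

**Corollary 2.2.** *Let $\tau$ be the first $N$ for which $o_N$ contains a repetition subsequence. For every computable nonincreasing sequence of positive rationals $\varepsilon_N\to0$,*
$$\Pr(N<\tau<\infty)>\varepsilon_N\qquad\text{for all sufficiently large }N.$$

Both are proved in Appendix A.6. By Corollary 2.1, any effective scheme of upper bounds, whether based on variance, inflow or spectra, stays a positive distance above the truth. Corollary 2.2 shows that experiments of finite length converge to the truth extremely slowly. Greedy decoding has $\tau\le2n+1$. At width 9, the probability of a first repetition after time $N$ eventually exceeds $1/\log\log N$, and even the reciprocal of the inverse Ackermann function.

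### 2.3 Extension to General Generation Model

Neither the uniform distribution nor the Markov property is essential.

**Definition 2.5 (Random Generation Model).** A random generation model is a family $p_\xi$, $\xi\in\mathbb R^D$, in which each $p_\xi(w\mid c)$ is a computable real-analytic function of $\xi$. The law $\mu$ of $\xi$ has a computable, continuous, everywhere positive density.

The family has *rank at least $\rho$* if there is a set $S$ of $\rho$ words, including the start word, with the following property. There is a smooth map $B\mapsto\xi(B)$ on the positive row-stochastic $S\times V$ matrices such that
$$p_{\xi(B)}(w\mid c)=B_{uw}\quad\text{whenever $c$ ends in }u\in S.$$

**Theorem 3.** *For all $k$ and $m$ there is a $\rho_0(k,m)$ such that the conclusions of Theorems 1 and 2 and both corollaries hold, at the same widths, for every random generation model with context length $m$ and rank at least $\rho_0(k,m)$.*

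We prove the results in this generality. The definition covers the following cases.

- **Uniform Markov models.** Apply a softmax to logarithms of independent exponential variables. The rank is $n$.
- **Models fitted to a corpus.** Logarithms of Gamma variables give $(m+1)$-gram tables with independent Dirichlet rows and any positive rational parameters. This includes the posterior of a uniform prior given any corpus, whatever its inflow or encoding. The rank is again $n$.
- **Randomly initialized Transformers.** Take a pre-norm Transformer on the last $m$ words, with GELU activations, layer normalization with a positive rational $\epsilon$, an untied output matrix, and independent centered Gaussian weights of rational variance. When the residual branches and position embeddings vanish, the final hidden vector depends only on the last word. If $n\ge\rho$ and the hidden dimension exceeds $\rho$, then $\rho$ of these vectors can be made linearly independent. An output matrix linear in $\log B$ then realizes $B$.

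## 3 Self-Calibrating Counters

This section describes the computation behind the theorems. We use the scores of hypotheses as registers. The obstacle is that the model is random, so the amounts added to these registers are unknown real numbers.

A **register program** has real registers $y_1,\dots,y_r$, where $r\le7$, with unknown initial values in $[-0.1,0.1]$. It has unknown step sizes
$$a_1,a_2,a_3\in(0.9,1.1),\qquad a_4=-\beta\in(-1.1,-0.9).$$
It consists of finitely many instructions, each naming its successor or successors:

- $\mathrm{ADD}(i,j)$ adds $a_j$ to $y_i$.
- $\mathrm{TEST}(i)$, for $i<r$, branches on whether the largest register has index at most $i$.
- $\mathrm{WAIT}$ does nothing, and $\mathrm{HALT}$ stops.

The program is **bounded** if, for all such data, $\max_i y_i-\min_i y_i\le20$ as long as no test meets a tie. Appendix A.2 shows that beam search of any width $k\ge r+2$ executes a given bounded program on almost every model in an open set.

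**Basic operations.** We work with the differences $x_i=y_i-y_1$. To subtract $a_j$ from $x_i$, add it to every other register. To compare registers $i<i'$, add $a_1$ ten times to both, apply $\mathrm{TEST}(i)$, and add $a_1$ ten times to all the others. Between these operations our programs keep every $x_i$ in $[-1.1,2.2]$. Hence the comparisons are correct and the programs are bounded.

**Rotations.** For $j\le3$, define $T_j$ on $[-\beta,a_j)$ by
$$T_j(x)=\begin{cases}x+a_j,&x<0,\\ x-\beta,&x\ge0.\end{cases}$$
We call the second case a *wrap*. After rescaling, $T_j$ is the rotation of the unit circle by
$$\theta_j=\frac{a_j}{a_j+\beta}.$$
Its wrap indicators therefore have the form
$$z_t=\lfloor u+(t+1)\theta_j\rfloor-\lfloor u+t\theta_j\rfloor \tag{1}$$
for some $u$. To apply $T_1^{-1}$, replace $x$ by $x+\beta-a_1$. Then add $a_1$ if the result is negative, and subtract $\beta$ otherwise.

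**The simulated machine.** Fix an Omega number $\Omega$, put $\omega=\frac12+\frac{\Omega}{100}$, and take computable rationals $\omega_t\uparrow\omega$. Let $\mathcal C$ be a two-counter machine that reads bits one at a time and halts as soon as the sum $s_t$ of the first $t$ bits satisfies
$$s_t+1<t\omega_t. \tag{2}$$
It starts with zero counters and decrements only positive counters. It exists because two-counter machines with one-way input simulate Turing machines (Minsky 1967; Hopcroft and Ullman 1979).

A counter is stored as a number of rotation steps, and it is regarded as zero when it lies in a small window. If an increment returns it to the window, the window was too large. The program then shrinks the window and starts again.

**Algorithm 1: Self-Calibrating Simulation.** Register 1 is the origin. Registers 2, 3 and 4 hold a guard and two counters, and register 5 supplies the input. All rotations use $T_1$, and the window is $(0,x_{\rm guard})$.

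```
rotate the guard until it is positive
for each epoch:
    rotate counter 1 until it lies in the window
    exchange the roles of the guard and counter 1
    rotate each counter until it lies in the new window
    run C from its initial state, using
        increment: rotate forward; if now in the window, end the epoch
        decrement: rotate backward
        zero test: report whether the counter lies in the window
        read:      rotate register 5 and report whether it wrapped
        halt:      HALT
```

Appendix A.3 shows that, for irrational $\theta_1$, this program halts exactly when $\theta_1<\omega$. Halting will force a repetition. To prevent earlier repetitions, two further registers rotate continually under $T_2$ and $T_3$. Appendix A.4 shows that, for a set of angles of positive measure, their combined record keeps the output free of squares.

## 4 Related Works

Explanations of repetition point to likelihood maximization (Holtzman et al. 2020), high inflow words (Fu et al. 2021), self-reinforcement (Xu et al. 2022), and the training data (Li et al. 2023). Pakniyat (2026) records the eventual periodicity of greedy decoding with a finite context. Chen and Wang (2026) study when truncation samplers lock into a given loop. The closest result we know on the long-run behavior of beam search is that of Welleck et al. (2020), who construct recurrent language models on which it never terminates.

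Several problems about recurrent language models are undecidable (Chen et al. 2018), and a suitably prompted language model is universal under an extended form of greedy decoding (Schuurmans, Dai and Zanini 2024). These results use specially chosen weights or prompts. Computation by piecewise affine dynamics goes back to Moore (1990). Asarin and Bouajjani (2001) and Cotler and Rezchikov (2024) show that various robustness requirements obstruct universality. Our setting differs because the random parameters are drawn once and the state is then exact.

Omega numbers arise as probabilities of the behavior of universal machines (Barmpalias, Cenzer and Porter 2017), and as the critical point of a specially constructed Hamiltonian (Purcell, Li and Cubitt 2024). Comparing a parameter with approximations to $\Omega$, as in (2), follows the idea of the latter work. In Theorem 2, however, no machine is built into the quantity under study. The sequences (1) are those of Morse and Hedlund (1940).

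## 5 Conclusions

Beam search on a large random Markov model is almost surely trapped only at widths 1 and 2. From width 9 on, its average repetition probability is an Omega number, and the same holds for broad families of $n$-gram and neural models. An exact, computable theory of this probability is therefore impossible.

The results concern exact scores and unbounded generation. We have not optimized the vocabulary threshold, and the set of models used in the proof has very small probability, so $R_k$ may well be numerically close to 1. We leave open whether $R_3=R_4=1$, and the smallest width at which $R_k$ becomes uncomputable.

## References

Asarin, E.; and Bouajjani, A. 2001. Perturbed Turing machines and hybrid systems. In *LICS*.

Barmpalias, G.; Cenzer, D.; and Porter, C. P. 2017. Random numbers as probabilities of machine behavior. *Theoretical Computer Science* 673.

Calude, C. S.; Hertling, P.; Khoussainov, B.; and Wang, Y. 2001. Recursively enumerable reals and Chaitin Ω numbers. *Theoretical Computer Science* 255.

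Chaitin, G. J. 1975. A theory of program size formally identical to information theory. *Journal of the ACM* 22.

Chen, Y.; Gilroy, S.; Maletti, A.; May, J.; and Knight, K. 2018. Recurrent neural networks as weighted language recognizers. In *NAACL*.

Chen, Y.; and Wang, X. 2026. When do repetition loops lock? Truncation sampling, bounded penalties, and a blind spot in DRY. arXiv:2610.24715.

Cotler, J.; and Rezchikov, S. 2024. Computational dynamical systems. arXiv:2409.12179.

Downey, R.; and Hirschfeldt, D. 2010. *Algorithmic Randomness and Complexity*. Springer.

Fu, Z.; Lam, W.; So, A. M.-C.; and Shi, B. 2021. A theoretical analysis of the repetition problem in text generation. In *AAAI*. arXiv:2012.14660.

Holtzman, A.; Buys, J.; Du, L.; Forbes, M.; and Choi, Y. 2020. The curious case of neural text degeneration. In *ICLR*.

Hopcroft, J. E.; and Ullman, J. D. 1979. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley.

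Kučera, A.; and Slaman, T. 2001. Randomness and recursive enumerability. *SIAM Journal on Computing* 31.

Li, H.; et al. 2023. Repetition in repetition out: Towards understanding neural text degeneration from the data perspective. In *NeurIPS*.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moore, C. 1990. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64.

Morse, M.; and Hedlund, G. A. 1940. Symbolic dynamics II. Sturmian trajectories. *American Journal of Mathematics* 62.

Pakniyat, A. 2026. On the multi-index, multi-rate, and multi-phase dynamics of decoder-only language models. arXiv:2610.01478.

Purcell, J.; Li, Z.; and Cubitt, T. 2024. Chaitin phase transition. arXiv preprint.

Schuurmans, D.; Dai, H.; and Zanini, F. 2024. Autoregressive large language models are computationally universal. arXiv:2410.03170.

Welleck, S.; Kulikov, I.; Kim, J.; Pang, R. Y.; and Cho, K. 2020. Consistency of a recurrent language model with respect to incomplete decoding. In *EMNLP*.

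Wu, Y.; et al. 2016. Google's neural machine translation system. arXiv:1609.08144.

Xu, J.; et al. 2022. Learning to break the loop: Analyzing and mitigating repetitions for neural text generation. In *NeurIPS*.

# Appendix

## A.1 Preliminaries

Fix a random generation model. For an integer vector $v$ indexed by pairs $(c,w)$, put
$$\varphi_v(\xi)=\sum_{c,w}v_{c,w}\log p_\xi(w\mid c).$$
Call $\xi$ **regular** if $\varphi_v(\xi)\ne0$ whenever $\varphi_v\not\equiv0$. A nonzero analytic function vanishes on a null set, so almost every $\xi$ is regular.

A **basic event** is a finite conjunction of conditions $\varphi_v>0$ or $\varphi_v=0$, possibly intersected with an open rational box. The first $N$ beams, and all equalities between their states, are determined by the signs of the $\varphi_v$ with $\|v\|_1\le4N$.

**Lemma 1.** *The probability of a computably enumerated union of basic events is left-c.e., uniformly in the enumeration.*

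*Proof.* The vectors $v$ with $\varphi_v\equiv0$ form a subgroup of a finite-dimensional integer lattice. It is finitely generated, so membership in it is decidable. We can thus replace each condition $\varphi_v=0$ by "true" or "false", changing only a null set. Since $\varphi_v$ is computable, each set $\{\varphi_v>0\}$ is a computably enumerated union of rational boxes. Finite unions of rational boxes have computable probability. Taking the supremum proves the claim. ∎

We also use the following known fact (Calude et al. 2001; see Downey and Hirschfeldt 2010, Chapter 9).

**Lemma 2.** *If $\alpha$ is left-c.e. and random, $\alpha'$ is left-c.e., and $c>0$ is rational, then $c\alpha+\alpha'$ is left-c.e. and random.*

## A.2 Beam Search Executes Register Programs

Fix a bounded program with $r\le7$ registers, whose first instruction is not HALT, and a width $k\ge r+2$. Put
$$M=m+60,\qquad U=50,\qquad \delta=\frac1{1000M},\qquad \lambda=\frac1{100U}.$$
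We build a directed graph on words and give the words integer heights $h$. Words of height at least 15 are *high*, and the others are *low*.

| Words | Heights | Edges |
|---|---|---|
| ring $g_0,\dots,g_{M-1}$ | 15 for $g_{12},g_{22},g_{32},g_{42}$; otherwise 16 | $g_s\to g_{s+1\bmod M}$ |
| detours $d_j,d_j'$ for $1\le j\le4$ | 1 and 16 | $g_{10j}\to d_j\to d_j'\to g_{10j+3}$ |
| probes $b_i,b_i'$ for $1\le i\le r$ | 0 and $2i$ | $g_i\to b_i\to b_i'$ |
| $k-r-1$ fillers | 17 | none outgoing |
| halting word $\bot$ | 18 | to itself and to $k-1$ further words that have no outgoing edges |
| start word | 17 | to $g_1,\dots,g_r$, all fillers, and the root of the first instruction |

Each instruction other than HALT has its own **track**, a tree of new words at depths $0,\dots,2M-1$. We call the depth the *phase*. A *normal* track word has height 17, one track successor, and edges to all fillers. *Opening* a word deletes one of its edges to a filler.

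A **fork** opens a word and gives it two track successors. One is normal. The other is a *reader*, which is low and has no edges to fillers. The successor of the normal word is the *no word*, which is normal except that its height is 15. The successor of the reader is the *yes word*, which is normal. The track continues from both.

All track words are normal, apart from the following changes, which are made on every branch.

1. Every track has a *balancing fork* at phase 0, with reader height 0.
2. For $\mathrm{TEST}(i)$, the words at phase $M$ are opened, and there is a fork at phase $M+1$ with reader height $2i+1$.
3. For $\mathrm{ADD}(i,j)$, the words at phase $M+10j-i$ are opened.

The successor of a leaf is the root of the next instruction, or $\bot$ if that instruction is HALT. For a test, the next instruction depends on the branch taken at the second fork.

Choose $a_1^*,a_2^*,a_3^*\in(0.92,1.09)$ and put $a_4^*=-1$. Define $f_0(g_{10j},d_j)=a_j^*$. On the track edges leaving the yes and no words of a balancing fork, let $f_0$ be $-3$ and $+3$, respectively. Let $f_0=0$ on all other edges.

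Write $W(c,w)=\lambda^{-1}\log(n\,p_\xi(w\mid c))$. Call $\xi$ **admissible** if the following hold for every context $c$ ending in a graph word $u$.

- If $(u,w)$ is not an edge, then $W(c,w)<1$.
- If $(u,w)$ is an edge and $u\ne\bot$, then
$$W(c,w)=20U+U\big(h(w)-h(u)\big)+f(c,w),\qquad |f(c,w)-f_0(u,w)|<\delta. \tag{3}$$
- If $u=\bot$, then $|W(c,\bot)-40U|<1$, and $|W(c,w)-39U|<1$ on its other edges.

Suppose the rank is at least three times the number of graph words, and identify the graph words with members of $S$. Give each edge the probability $e^{\lambda W}/n$, using the central value of $W$ above. These probabilities lie in $[1/n,2/n]$. Spread the rest of each row equally over its non-edges, which then have probabilities in $(0,1/n]$. This defines a matrix $B^*$ for which $\xi^*=\xi(B^*)$ is admissible. Admissibility is an open condition, so it holds throughout some open rational box $Q\ni\xi^*$.

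The edge entries of $B$ can be varied independently, by compensating on non-edges. This gives a criterion that we use repeatedly:

> $(*)$ Suppose $v$ is supported on pairs $(c,w)$ whose last two words form an edge, and the coefficients belonging to some edge have nonzero sum. Then $\varphi_v\not\equiv0$.

Define the *fine value* $F$ of a path as the sum of $f$ along it. Let $\Lambda$ be the fine value of a lap of the ring when all contexts lie on the ring. Let $\Lambda+a_j$ be its fine value when detour $j$ is taken. For a lap starting at any of $g_1,\dots,g_r$, the detour leaves the context before the lap ends, because $M=m+60$. Thus **$\Lambda$ and $a_j$ do not depend on which of these words starts the lap.** Moreover $|a_j-a_j^*|\le2M\delta$, and $\lambda a_j$ is one of the functions $\varphi_v$.

**Lemma 3.** *Let $\xi$ be admissible and regular. Then $\theta_1$ is irrational, and beam search executes the program without ties, with steps $a_j$ and initial values in $[-0.1,0.1]$. One line of hypotheses, the controller, follows the tracks of the executed instructions. Furthermore:*

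1. *If the program halts, the search is trapped and the outputs end in arbitrarily many copies of $\bot$.*
2. *Otherwise, $\bot$ never enters the beam and the search is not trapped.*
3. *Before $\bot$ enters the beam, each output is a path of track words, possibly followed by one filler. It agrees with the controller's text except possibly in its last two words.*

*Proof.* If $\theta_1$ were a rational number $u$, then $(1-u)a_1+ua_4=0$, contradicting regularity and $(*)$. Two paths from the start word that end in different words use different multisets of edges. By $(*)$ their scores differ. This excludes ties in all the contests below.

**Ranking.** By (3), a path of length $N$ from the start word to $w$, using no edge out of $\bot$, satisfies
$$\lambda^{-1}(\text{score}+N\log n)=20UN+U\big(h(w)-17\big)+F.$$
Suppose that $\bot$ is not in the beam, and that the fine values of the beam members and their extensions along edges differ by less than $U$. These extensions are then ranked first by height and next by $F$. Each of them beats every extension along a non-edge, since $20U-17U-U>1$.

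**Induction hypothesis.** A round lasts $2M$ steps. We claim that at the start of each round the beam consists of:

- $r$ hypotheses, the registers, ending in $g_1,\dots,g_r$;
- the controller, ending in the root of the current instruction;
- $k-r-1$ siblings of the controller, ending in fillers.

We also claim that the fine values of the registers differ by at most $20+2\delta$, and that
$$\Delta=F(\text{controller})-\max_iF(\text{register }i)$$
satisfies $|\Delta|\le5$. All of this holds for $H_1$.

At the start of a round, all fine values thus lie in an interval of length 26. Any path of at most $2M$ edges from these hypotheses changes $F$ by less than 9. Since $26+18<U$, the ranking rule applies throughout the round.

**Steps within a round.** Ordinarily there are exactly $k$ high candidates: $r$ register successors, one track successor, and $k-r-1$ fillers. They form the next beam. After an opened word there are only $k-1$, so the best low candidate also survives. There are three cases.

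*Balancing.* At phase 0 the low candidates are the reader and $b_1,\dots,b_r$, all of height 0. The reader wins if $\Delta>2\delta$ and loses if $\Delta<-2\delta$. If it loses, the next step has $k$ high candidates, and the controller continues through the no word. If it wins, the yes word is an additional high candidate. The no word is then the only candidate of height 15, so it is discarded, and the controller continues through the yes word.

*Testing.* At phase $M$ the low candidates are $b_1,\dots,b_r$. Let $b_{i^*}$ win. At the next step the low candidates are $b'_{i^*}$, of height $2i^*$, the reader, of height $2i+1$, and probes of height 0. The reader wins exactly when $i^*\le i$. The fork then resolves as above. No register has passed $g_{10}$ at that point, so again only the no word has height 15.

*Adding.* At phase $M+10j-i$, register $i$ is at $g_{10j}$. The other registers are within six positions of it, so none is at the entrance of a detour. The best low candidate is therefore $d_j$. At the next step, $d_j'$ is an additional high candidate. The only candidate of height 15 is the one ending in $g_{10j+2}$, and it is discarded. Thus register $i$, and no other, takes detour $j$.

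**Register values.** At phase $M$ of round $t=0,1,\dots$, define
$$y_i=F(\text{register }i)+f(c_i,b_i)-(2t+1)\Lambda,$$
where $c_i$ is the ring context ending in $g_i$. In round 0 we have $|y_i|\le(2M+2)\delta<0.1$. From one round to the next, $y_i$ changes by exactly $a_j$ if register $i$ took detour $j$, and is otherwise unchanged. The winning index $i^*$ in a test maximizes $y_i$. Hence the instruction is executed correctly, and boundedness of the program gives the required bound on the registers in the next round.

Over the round, $\Delta$ changes by $-3$ after a balancing yes and by $+3$ after a balancing no, with an error below $1.2$. A yes requires $\Delta\ge-2\delta$, and a no requires $\Delta\le2\delta$. So $|\Delta|\le5$ persists, which completes the induction.

**The three assertions.** When $\bot$ enters, its hypothesis is the unique best one. Its $k$ edges outweigh all other transitions out of graph words, and its self-loop is the heaviest. Every later beam therefore consists of the $k$ extensions along edges of the best hypothesis. Once that hypothesis has context $\bot^m$, the subsequent states are all equal. This proves (1).

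If the program does not halt, the controller never reaches $\bot$. If the search were trapped, the same state would occur at the starts of two rounds. The controller and register 1 would gain equal scores between these times. They use disjoint sets of edges, so this contradicts regularity and $(*)$. This proves (2).

Before halting, the best hypothesis has height 17, so it ends in a track word or a filler. It can leave the controller's path only through a filler, or through the normal word of a fork followed by at most one filler. This proves (3). ∎

## A.3 Correctness of Algorithm 1

**Lemma 4.** *If $\theta_1$ is irrational and no test meets a tie, Algorithm 1 halts if and only if $\theta_1<\omega$.*

*Proof.* Orbits of $T_1$ are dense, so every search in the algorithm ends.

Within an epoch, let $x$ be the position of a counter when $\mathcal C$ starts. When its value is $v$, its position is $T_1^v x$. The point $x$ lies in the window. None of $T_1x,\dots,T_1^vx$ does, since each was reached by an increment that did not end the epoch. So all zero tests are correct, and the epoch simulates $\mathcal C$ faithfully until it ends. By (1), the bits read in any epoch satisfy $|s_t-t\theta_1|<1$.

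If $\theta_1\ge\omega$, then $s_t+1>t\omega_t$ for all $t$, so the program never halts.

Let $\theta_1<\omega$, and choose $t_0$ with $t_0\theta_1+2<t_0\omega_{t_0}$. On every input of the form (1) with angle $\theta_1$, the machine halts after reading at most $t_0$ bits. There are finitely many such bit strings, so its counters are bounded by a constant $C\ge1$. For $J\ge1$ put
$$\kappa(J)=\min_{1\le v\le J}\operatorname{dist}\big(va_1,(a_1+\beta)\mathbb Z\big)>0.$$

Suppose the program never halts. Then every epoch ends, and its window contains two points $x$ and $T_1^vx$ with $1\le v\le C$. So every window has length at least $\kappa(C)$. Since the rotation is irrational, there is a $C'$ such that every search for a window takes at most $C'$ steps.

Let $\gamma_e$ be the guard position after the exchange in epoch $e$. The sequence $\gamma_e$ is positive and strictly decreasing. The guard of epoch $e$ is counter 1 in epoch $e+1$ and becomes the guard again in epoch $e+2$. In between it makes two searches and at most $C$ net increments. Therefore
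$$\gamma_{e+2}=T_1^v\gamma_e\quad\text{for some }0\le v\le C+2C'.$$
Strict decrease excludes $v=0$. Hence $\gamma_e-\gamma_{e+2}\ge\kappa(C+2C')$ for every $e$, contradicting positivity. ∎

## A.4 Preventing Accidental Repetition

**Lemma 5.** *For $q\ge4$ there are finite unions of intervals $E_q$, with $\sum_q|E_q|^2<\infty$, that have the following property. If a sequence of the form (1), with angle $\theta\in(0,1)$, satisfies $z_{t+q}=z_t$ for $q-2$ consecutive values of $t$, then $\theta\in E_q$.*

*Proof.* Put $\ell=q-2\ge q/2$, and shift the indices to start at 0. The hypothesis says that
$$\lfloor u+(t+q)\theta\rfloor-\lfloor u+t\theta\rfloor$$
equals the same integer $s$ for $0\le t\le\ell$. Thus $\{u+t\theta\}+q\theta-s\in[0,1)$ for these $t$. The points $\{u+t\theta\}$ therefore miss an arc of length $|q\theta-s|$.

Dirichlet's theorem gives coprime integers $0\le a\le b$ with $1\le b\le\ell$ and $|\theta-a/b|\le1/(b\ell)$. The first $b$ points lie within $1/\ell\le1/b$ of $b$ equally spaced points. Any arc that they miss has length at most $3/b$. Consequently
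$$|qa-sb|\le b|q\theta-s|+qb\,|\theta-a/b|\le3+q/\ell\le5.$$

For each $b$, at most $12\gcd(q,b)$ integers $a\in[0,b]$ have $qa$ within 5 of a multiple of $b$. Let $E_q$ be the union of the corresponding intervals $|\theta-a/b|\le1/(b\ell)$. Writing $\sigma_0(q)$ for the number of divisors of $q$, we get
$$|E_q|\le\frac{48}{q}\sum_{b\le q}\frac{\gcd(q,b)}b\le\frac{48\,\sigma_0(q)(1+\log q)}q.$$
The divisor bound $\sigma_0(q)=O(q^{1/4})$ gives $\sum_q|E_q|^2<\infty$. ∎

Fix $q_0\ge4$ so large that
$$G=(0.48,0.52)^2\setminus\bigcup_{q\ge q_0}(E_q\times E_q)$$
has positive area.

The **clocked version** of a program built from the basic operations has two additional registers and runs in blocks. Each block rotates the first new register by $T_2$, rotates the second by $T_3$, and performs one basic operation (or WAIT) of the original program. These actions do not change each other's differences $x_i$. So the program stays bounded, and its halting behavior is unchanged.

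Pad all branches with WAIT so that every block takes the same number $K$ of words and every instruction has a fixed position within its block. Use $q_0$ copies of the instructions in cyclic order, changing copy after each block. Each track word then determines its position in the text modulo $q_0K$. The words of a block determine its two wrap indicators.

**Lemma 6.** *Let $\xi$ be admissible and regular for a clocked program, and suppose $(\theta_2,\theta_3)\in G$. Then no output contains a square before $\bot$ enters the beam.*

*Proof.* Suppose an output contains a square of period $P$. By Lemma 3(3), a filler can occur only once in the output, so the square consists of track words. Hence $P=qK$, where $q$ is a positive multiple of $q_0$.

After dropping the last two words of the square, we have $P-2$ consecutive positions at which the controller's text agrees with its shift by $P$. They contain at least $q-2$ complete blocks. Both wrap sequences thus satisfy the hypothesis of Lemma 5. So $(\theta_2,\theta_3)\in E_q\times E_q$, a contradiction. ∎

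## A.5 Proofs of Theorems 1, 2 and 3

The uniform Markov model has rank $n$, so it suffices to work in the setting of Theorem 3.

**Widths 1 and 2.** At width 1 there are finitely many states.

At width 2, if both hypotheses have the same parent, the state is determined by the parent's context. If this happens infinitely often, some state recurs. Otherwise, from some time on each hypothesis has exactly one surviving extension, which must be its greedy extension. The lexicographic order is then fixed, and the pair of contexts is eventually periodic. The score difference changes by the same amount in each period. If that amount were nonzero, the difference would eventually exceed $\max_{c,w}|\log p(w\mid c)|$, and both survivors would extend the leader. So the amount is zero, and the search is trapped.

**Choice of parameters.** Let $\theta_1^*=\omega$, and let $(\theta_2^*,\theta_3^*)\in G$ be a Lebesgue density point of $G$. Put $a_j^*=\theta_j^*/(1-\theta_j^*)\in(0.92,1.09)$ for $j\le3$. We use four fixed programs:

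| Program | Registers | Widths | Conclusion |
|---|---|---|---|
| WAIT forever | 1 | $k\ge3$ | $L_k<1$ |
| its clocked version | 3 | $k\ge5$ | $R_k<1$ |
| Algorithm 1 | 5 | $k\ge7$ | $L_k$ is an Omega number |
| its clocked version | 7 | $k\ge9$ | $R_k$ is an Omega number |

The sizes of their graphs depend only on $k$ and $m$. Let $\rho_0(k,m)$ be three times the largest applicable size. For each program, take $\xi^*$ and $Q$ as in Appendix A.2.

The map $\Theta=(\theta_1,\theta_2,\theta_3)$ is smooth on $Q$ and sends $\xi^*$ to $(\omega,\theta_2^*,\theta_3^*)$. Varying the entry $(g_{10j},d_j)$ of $B^*$, with compensation on non-edges, changes $a_j$ at a nonzero rate and leaves the other step sizes fixed. So $\Theta$ is a submersion at $\xi^*$, and in suitable local coordinates it is a projection. The density of $\mu$ is continuous and positive. Hence there are an open cube $I_1\times I_2\times I_3$ around $\Theta(\xi^*)$ and a constant $c_0>0$ such that
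$$\mu\big(Q\cap\Theta^{-1}(Y)\big)\ge c_0|Y|$$
for every Borel subset $Y$ of the cube. Since $G\cap(I_2\times I_3)$ has positive area, there is a rational $c>0$ with
$$\mu\big(Q\cap\{u\le\theta_1<u'\}\cap\{(\theta_2,\theta_3)\in G\}\big)\ge c\,(u'-u) \tag{4}$$
for all $u<u'$ in $I_1$.

**Widths at least 3 and at least 5.** For the first program, Lemma 3(2) gives $L_k\le1-\mu(Q)<1$. For the second, Lemma 6 and (4) give $R_k<1$.

**The repetition probability for $k\ge9$.** Use the clocked version of Algorithm 1. Let $A$ be the event that, for some $N$, the output $o_N$ contains a repetition subsequence and one of the following holds:

- $\xi\notin\overline Q$;
- $\xi\in Q$, and $\bot$ has not entered the beam by time $N$.

This is a computably enumerated union of basic events. For rational $u$, the set
$$Q_u=Q\cap\{\theta_1<u\}=Q\cap\{(1-u)a_1+ua_4<0\}$$
is a basic event. By Lemma 1,
$$\psi(u)=\mu(A\cup Q_u)$$
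is left-c.e., uniformly in rational $u$.

Consider a regular $\xi\in Q$. If $\theta_1<\omega$, Lemmas 3 and 4 show that a repetition occurs. If $\theta_1\ge\omega$, then $\bot$ never enters the beam, so a repetition occurs exactly when $\xi\in A$. Outside $\overline Q$ the repetition event is $A$ by definition, and $\partial Q$ is null. Therefore
$$R_k=\mu(A\cup Q_\omega)=\lim_{t\to\infty}\psi(\omega_t). \tag{5}$$

By Lemma 6, the set measured in (4) is disjoint from $A$, up to a null set. It is also contained in $Q_{u'}\setminus Q_u$. Hence
$$\psi(u')-\psi(u)\ge c\,(u'-u)\qquad(u<u'\text{ in }I_1),$$
so $\psi(u)-cu$ is nondecreasing on $I_1$. Choose $t_1$ with $\omega_{t_1}\in I_1$. Then (5) gives
$$R_k-c\,\omega=\sup_{t\ge t_1}\big(\psi(\omega_t)-c\,\omega_t\big).$$
The right side is the supremum of a uniformly left-c.e. sequence, so it is left-c.e. Thus $R_k$ is the sum of $(c/100)\Omega$ and a left-c.e. real. By Lemma 2 it is left-c.e. and random. In particular it is neither 0 nor 1, so it is an Omega number.

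**The trapping probability for $k\ge7$.** Use Algorithm 1 without clocks, and let $A$ be the event that $\xi\notin\overline Q$ and the search is trapped. By Lemmas 3 and 4, the search at a regular $\xi\in Q$ is trapped exactly when $\theta_1<\omega$. So (5) holds with $L_k$ in place of $R_k$. The event $A$ is a computably enumerated union of basic events and is disjoint from $Q$. The rest of the preceding argument therefore applies unchanged. ∎

## A.6 Proofs of Corollaries 2.1 and 2.2

Every Omega number is Turing equivalent to the halting problem (Chaitin 1975; Downey and Hirschfeldt 2010). So $R_k$ is uncomputable, and therefore transcendental. It has computable lower bounds converging to it. Computable upper bounds converging to it would make it computable. This proves Corollary 2.1.

For Corollary 2.2, both $\{\tau\le N\}$ and its complement are finite unions of basic events. By Lemma 1, $\Pr(\tau\le N)$ is computable uniformly in $N$. Let $N_j$ be the least $N$ with $\varepsilon_N\le2^{-j}$. This sequence is computable and tends to infinity. Compute rationals $r_j$ within $2^{-j}$ of $\Pr(\tau\le N_{j+1})$.

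If the claimed inequality fails at some $N$ with $N_j\le N<N_{j+1}$, then
$$0\le R_k-\Pr(\tau\le N_{j+1})\le\Pr(N<\tau<\infty)\le2^{-j},$$
so $|R_k-r_j|\le2^{1-j}$. Infinitely many failures would place $R_k$ in infinitely many members of a computable sequence of rational intervals of finite total length. This contradicts its randomness. ∎
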